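# On Open Sets of Polynomial Conic Problems Where Every Fixed Semidefinite Hierarchy Is Almost Never Exact

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear optimization over the cone of forms of degree $d$ in $p$ variables that are non-negative on a closed cone $C$ with non-empty interior. For $d=2$ and $C=\mathbb R^p_+$, this is copositive programming. Let $p\ge13$ and $d\ge4$, and suppose that $C$ is pointed and polyhedral, or that $C$ is the second-order cone and $d$ is even, or that $d$ is divisible by four. For suitable numbers of decision variables, we construct a non-empty open set of strictly feasible problems with unique, strictly complementary solutions that depend analytically on the data. Every fixed countable family of semidefinite, or even copositive, inner approximations of the cone misses the optimal value of almost every problem in this set. Thus, in these cases, no such hierarchy has generic finite convergence for the generalized moment problem. For compact basic semialgebraic index sets in the same range, the error of the moment-SOS hierarchy at level $r$ is at least of order $r^{-4}$ throughout an open set of problems.

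**Keywords:** Semi-infinite programming, parametric problems, copositive matrices, generalized moment problem, finite convergence.

**2010 Mathematics Subject Classification:** 90C22, 90C31, 90C34, 14P10.

## 1. Introduction

A polynomial semi-infinite programming (SIP) problem asks for the minimum of a linear function under the constraint that a polynomial, depending affinely on the decision variables, is non-negative on a given index set. Its dual is a generalized moment problem. Copositive programming is the case of quadratic forms on the simplex. The standard solution method replaces non-negativity by a sequence of semidefinite sufficient conditions [11, 14], and a basic question is whether some member of the sequence gives the exact optimal value.

There are good reasons to expect a positive answer for generic data. Nie [13] proved that, under the Archimedean condition, the moment-SOS hierarchy has finite convergence for generic problems of polynomial minimization. These are SIP problems with one decision variable. For several decision variables, finite convergence is known under assumptions on the optimal slack polynomial [14]. Uniqueness and strict complementarity of solutions are generic [4, 5].

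With several decision variables, however, a continuum of active indices can survive all small perturbations. Kostyukova [9], using [8], analyzed this situation for copositive problems. She showed that, under uniqueness, strict complementarity and two assumptions on the zeros of the optimal matrix, the perturbed solutions are determined by one block semidefinite problem. This raises the question studied here: do generic polynomial SIP problems admit exact semidefinite relaxations, whatever their sets of active indices?

The negative results known to us do not answer this question. Parrilo's hierarchy covers the cone of copositive $5\times5$ matrices [18], but misses some copositive matrices of every larger order [12]. Scheiderer [17] proved that a cone of non-negative forms has no semidefinite representation unless it consists of sums of squares. Bodirsky, Kummer and Thom [3] proved that copositive cones of order at least five have none. These results leave open the possibility that the troublesome polynomials are optimal only for exceptional data.

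We show that the answer is negative. In particular, for forms of any degree $d\ge4$ in $p\ge13$ variables on the simplex, there is an open set of well-posed problems on which every fixed hierarchy of semidefinite inner approximations almost never has finite convergence. This remains true if the relaxations may use copositive constraints. It also holds for globally non-negative forms when $p\ge13$ and $d$ is divisible by four.

The obstruction is Scheiderer's [17]: a moving zero at which the lowest Taylor term is not a sum of squares. Such zeros are highly degenerate, and our contribution is to show that they can be *stable* under all perturbations of an optimization problem. For this purpose we construct a non-negative quartic form whose real zeros lie on no cubic other than the linear combinations of its own partial derivatives. It comes from a copositive $12\times12$ matrix associated with the icosahedron.

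The paper is organized as follows. Section 2 fixes the notation and states the problem. Section 3 establishes a local property of semidefinite and copositive approximations. In Section 4, we construct the solution of an unperturbed problem. Section 5 contains the main theorem and its particular cases. Section 6 treats the moment-SOS hierarchy as an example, and Section 7 concludes.

## 2. Notation and problem statement

Let $[q]:=\{1,\dots,q\}$, and let $\|\cdot\|$ be the Euclidean norm. By $COP(q)$ we denote the cone of symmetric $q\times q$ matrices $X$ with $b^\top Xb\ge0$ for all $b\in\mathbb R^q_+$. A *zero* of $X\in COP(q)$ is a non-zero vector $\tau\ge0$ with $\tau^\top X\tau=0$. Every zero satisfies $X\tau\ge0$.

Let $\mathbb H$ be the space of real forms of degree $d$ in $p$ variables, and let $N:=\dim\mathbb H$. We write $\delta_t$ for evaluation at $t$, and $I_j(Z)$ for the space of forms of degree $j$ vanishing on a set $Z$. "Sum of squares" is abbreviated to SOS.

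Throughout, $C\subseteq\mathbb R^p$ is a closed, not necessarily convex, cone with non-empty interior, and some form in $\mathbb H$ is positive on $C\setminus\{0\}$. Then
$$\mathcal P:=\{f\in\mathbb H: f(t)\ge0\ \ \forall t\in C\},\qquad \mathcal M:=\operatorname{cone}\{\delta_t: t\in C\}$$
are mutually dual closed pointed convex cones with non-empty interiors. We consider the problems
$$\mathbf P:\quad \min_{x\in\mathbb R^n} c^\top x\quad\text{s.t. } f_x:=a_0+\sum_{m=1}^n x_ma_m\in\mathcal P,$$
$$\mathbf D:\quad \max\ -\langle\mu,a_0\rangle\quad\text{s.t. } \langle\mu,a_m\rangle=c_m\ \ \forall m\in[n],\quad \mu\in\mathcal M.$$
All the data $(a_0,\dots,a_n,c)\in\mathbb H^{n+1}\times\mathbb R^n$ are regarded as parameters. The duality gap of a feasible pair equals $\langle\mu,f_x\rangle$. As in [9], $\mu$ is called *strictly complementary* to $f$ if $\mu\in\operatorname{ri}(\mathcal M\cap f^\perp)$.

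**Definition 2.1.** A set $K\subseteq\mathcal P$ is a *representable approximation* if
$$K=\{f\in\mathbb H:\ \exists\,\theta\ \text{ with }\ \mathcal X(f,\theta)\in COP(q)\}$$
for some $q$, a finite vector $\theta$ of auxiliary variables, and an affine map $\mathcal X$. It is *exact* for given data if
$$\operatorname{val}(K):=\inf\{c^\top x: f_x\in K\}$$
equals the optimal value of $(\mathbf P)$.

A symmetric matrix $Y$ is positive semidefinite if and only if $\begin{pmatrix}Y&-Y\\-Y&Y\end{pmatrix}$ is copositive. Hence every subset of $\mathcal P$ with a semidefinite representation is a representable approximation.

**Remark 2.2.** For $d=2$ and $C=\mathbb R^p_+$, Theorem 5.1 of [9] yields a locally exact approximation. Under its assumptions, each zero $\tau$ of the optimal matrix $X^*$ is supported in one of the blocks $P$ used there, and $(X^*\tau)_j>0$ for $j\notin P$. Consequently, the matrices in a small ball around $X^*$ whose blocks are positive semidefinite are copositive. This set contains the perturbed solutions.

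Our aim is to decide whether a countable family of representable approximations can contain an exact member for almost all data.

We use the following standard facts on semialgebraic sets [2]. A *Nash* manifold or map is one that is analytic and semialgebraic.

- A semialgebraic family of non-empty sets has a semialgebraic selection.
- The common domain of finitely many semialgebraic functions splits into finitely many Nash manifolds on which they are analytic and have constant signs.
- Semialgebraic maps do not increase dimension. If all fibres over a set $Y$ have dimension $l$, their union has dimension $\dim Y+l$.
- The implicit function theorem and the constant rank theorem hold for Nash maps.

A subset of a Euclidean space is *thin* if it lies in a semialgebraic set of smaller dimension. Thin sets are nowhere dense and have Lebesgue measure zero.

## 3. Preliminaries

Consider the complementarity set
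$$\mathbb C(\mathcal P):=\{(f,\mu)\in\mathcal P\times\mathcal M:\langle\mu,f\rangle=0\}.$$
Identify $\mathbb H$ with its dual by an inner product. By Moreau's decomposition [16, Theorem 31.5],
$$(f,\mu)\mapsto f-\mu\ \text{ is a homeomorphism of }\mathbb C(\mathcal P)\text{ onto }\mathbb H.\tag{1}$$
Also, the derivative of a non-negative function vanishes at its zeros. Hence, for a differentiable curve $f_s\in\mathcal P$, $s\in(-1,1)$, and a point $t\in C$,
$$f_0(t)=0\ \Longrightarrow\ \tfrac{d}{ds}f_s(t)\big|_{s=0}=0.\tag{2}$$

Choose linear coordinates $t=(t_0,y)$ such that $\{1\}\times B\subset C$, where $B:=(-1,1)^{p-1}$. Setting $t_0=1$, we identify forms with polynomials in $y$. We call $\bar y$ a *bad point* of a non-zero polynomial if the lowest non-zero homogeneous term of its Taylor expansion at $\bar y$ is not an SOS.

For semidefinite representations, the next proposition is essentially Scheiderer's obstruction [17]. We follow Fawzi's approach [6] through cone factorizations [7]. To include copositive constraints, we add a regularization by zeros in the manner of [10], and the S-lemma.

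**Proposition 3.1.** *For every representable approximation $K$, there is a thin set $E\subset B$ such that no element of the closure $\overline K$ has a bad point in $B\setminus E$.*

**Proof.** We may assume that $\widehat K:=\{v=(f,\theta):\mathcal X(v)\in COP(q)\}$ is non-empty. Take $v^\circ\in\operatorname{ri}\widehat K$. For each subset of $[q]$ that is the support of a zero of $\mathcal X(v^\circ)$, select one such zero. Let $\mathcal T$ be the resulting finite set.

For $\tau\in\mathcal T$, the affine function $\tau^\top\mathcal X(v)\tau$ is non-negative on $\widehat K$ and vanishes at $v^\circ$. So it vanishes on $\widehat K$, and $\mathcal X(v)\tau\ge0$ there. Let $\Delta$ be the compact set of unit vectors $b\ge0$ whose support does not contain the support of any $\tau\in\mathcal T$. Then
$$\widehat K=\{v:\ \mathcal X(v)\tau\ge0\ \ \forall\tau\in\mathcal T,\quad b^\top\mathcal X(v)b\ge0\ \ \forall b\in\Delta\}.\tag{3}$$
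Indeed, subtracting multiples of elements of $\mathcal T$, so that the support decreases at each step, we can write any $b\ge0$ as $b'+b''$. Here $b'\in\operatorname{cone}\mathcal T$, and $b''$ is zero or a positive multiple of an element of $\Delta$. For $v$ in the right-hand side of (3),
$$b^\top\mathcal X(v)b=(b'+2b'')^\top\mathcal X(v)b'+b''^\top\mathcal X(v)b''\ge0.$$

Let $\ell_1,\ell_2,\dots$ be the entries of the vectors $\mathcal X(v)\tau$, $\tau\in\mathcal T$, and let $\ell_0:=1$. The constraints in (3) indexed by $\Delta$ hold strictly at $v^\circ$, and the others are finitely many affine inequalities. For $y\in B$, the linear function $v\mapsto f(y)$ is non-negative on $\widehat K$. The multiplier theorem [16, Theorem 28.2] and the minimax theorem therefore give an identity in $v$,
$$f(y)=\sum_i b_i(y)^\top\mathcal X(v)\,b_i(y)+\sum_l\beta_l(y)\ell_l(v),\qquad b_i(y)\in\mathbb R^q_+,\quad \beta_l(y)\ge0.\tag{4}$$
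By Carathéodory's theorem, $q(q+1)/2$ vectors $b_i(y)$ suffice. Select $b_i$ and $\beta_l$ semialgebraically. Near each point outside a thin set $E$, all their entries are analytic, and each entry is positive or identically zero.

Fix $\bar y\in B\setminus E$. For each $i$ with $\bar b:=b_i(\bar y)\ne0$, consider on the coordinate subspace given by the support of $\bar b$ the quadratic form
$$J_i(b):=(\bar b^\top b)^2-(1-\epsilon)\|\bar b\|^2\|b\|^2.$$
For small $\epsilon>0$, we have $J_i(\bar b)>0$, and $J_i(b)\ge0$ implies $b\ge0$ or $b\le0$. By the S-lemma [15], the restriction of any copositive form to this subspace is the sum of a positive semidefinite form and a non-negative multiple of $J_i$.

It now follows from (4) that, on a fixed small ball around $\bar y$, every $f\in K$ is a sum of squares of elements of one finite-dimensional space of analytic functions. This space is spanned by the entries of the $b_i$ and the functions $\sqrt{J_i(b_i)}$ and $\sqrt{\beta_l}$. Such sums form a closed cone: in an $L^2$-orthonormal basis, the trace of a Gram matrix equals the integral of the sum. Hence every $f\in\overline K$ is a finite sum of squares of analytic functions near $\bar y$. Lowest terms of squares cannot cancel, so $\bar y$ is not a bad point. □

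## 4. Unperturbed problem: construction and solution properties

We impose the following assumption. It holds with $w=1$ whenever $p\ge13$ and $d$ is a positive multiple of four. Other cases are listed in Subsection 5.1.

**Assumption 4.1.** *We have $p\ge13$ and $d=4e+\deg w$, where $e\ge1$ is an integer and $w$ is a non-zero form that is non-negative on $C$ and divides every form vanishing on $\{t\in C:w(t)=0\}$.*

We choose the coordinates of Section 3 so that $w>0$ on $B$.

### 4.1. A copositive matrix with many zeros

**Proposition 4.2.** *There is a nonsingular matrix $X\in COP(12)$ that has no zero entries, has finitely many zeros up to scaling, and satisfies the following conditions.*

*(i) Any three indices lie in the support of a zero.*

*(ii) For each $i\in[12]$, every linear form vanishing at all zeros $\tau$ with $\tau_i>0$ is a multiple of $t\mapsto(Xt)_i$.*

**Proof.** Let $v_1,\dots,v_{12}\in\mathbb R^3$ be the vertices of a regular icosahedron on the unit sphere, and let $V$ be the matrix with rows $v_i^\top$. Let $\mathbf 1$ be the all-ones vector. Since $V^\top\mathbf 1=0$ and $V^\top V=4\,\mathrm{Id}$, the matrices
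$$\Pi_0:=\tfrac1{12}\mathbf 1\mathbf 1^\top,\qquad \Pi_1:=\tfrac14VV^\top,\qquad \Pi_2:=\mathrm{Id}-\Pi_0-\Pi_1$$
are mutually orthogonal projectors.

Regard each of the twenty faces as a triple $F\subset[12]$ with indicator vector $\chi_F$. Put $u_F:=\sum_{i\in F}v_i$ and $\rho:=1+2/\sqrt5$. Then $v_i^\top u_F=\rho$ for $i\in F$, $v_i^\top u_F<\rho$ for $i\notin F$, and $\|u_F\|^2=3\rho$. The points $u_F$ are the vertices of the dodecahedron $Q:=\{u:Vu\le\rho\mathbf 1\}$.

For small $\varepsilon>0$, define $\alpha:=\rho-\varepsilon(3-\rho)$ and
$$X:=\alpha^{-1}\Pi_0-\Pi_1+\varepsilon^{-1}\Pi_2,\qquad \tau_F:=4X^{-1}\chi_F=\alpha\mathbf 1-Vu_F+4\varepsilon\Pi_2\chi_F.\tag{5}$$
The entries of $4\Pi_2\chi_F$ on $F$ equal $3-\rho$. Hence $\tau_F$ vanishes on $F$. For small $\varepsilon$, it is positive elsewhere. Moreover, $\tau_F^\top X\tau_F=4\tau_F^\top\chi_F=0$.

Since $v_i^\top v_j\in\{\pm1,\pm1/\sqrt5\}$, the matrix $\Pi_2$ has no zero entries. The same is then true of $X$ for small $\varepsilon$.

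Let us show that, for small $\varepsilon$, $X$ is copositive and its only zeros are the multiples of the $\tau_F$. Otherwise, along a sequence $\varepsilon\to0$, there are vectors $t\ge0$, different from all $\tau_F$, such that
$$\mathbf 1^\top t=12\alpha,\qquad t^\top Xt=12\alpha-\|\Pi_1t\|^2+\varepsilon^{-1}\|\Pi_2t\|^2\le0.$$
Pass to a convergent subsequence. Its limit is annihilated by $\Pi_2$, so it equals $\rho\mathbf 1-Vu$ with $u\in Q$ and $\|u\|^2\ge3\rho$. Thus $u=u_F$ for some $F$, and $s:=t-\tau_F\to0$.

We have $s\ne0$, $\Pi_0s=0$ and $s_i\ge0$ for $i\in F$. The vectors $v_i$, $i\in F$, form a basis of $\mathbb R^3$, so $\Pi_1s=s-\Pi_2s$ is determined by its entries on $F$. Therefore
$$\|\Pi_1s\|\le\kappa\,(\chi_F^\top s+\|\Pi_2s\|)$$
with an absolute constant $\kappa$. In particular, $\chi_F^\top s$ and $\Pi_2s$ do not both vanish. It follows that eventually
$$t^\top Xt=8\chi_F^\top s-\|\Pi_1s\|^2+\varepsilon^{-1}\|\Pi_2s\|^2\ge(8-2\kappa^2\chi_F^\top s)\,\chi_F^\top s+(\varepsilon^{-1}-2\kappa^2)\|\Pi_2s\|^2>0,$$
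a contradiction.

Three vertices belong to at most fifteen of the twenty faces. This proves (i).

To prove (ii), write the linear form as $t\mapsto z^\top Xt$. By (5), the entries of $z$ sum to zero on every face not containing $i$. Let $j$ be one of the six vertices that are neither equal nor adjacent to $i$. The five faces at $j$ avoid $i$, and the neighbours of $j$ form an odd cycle. Hence $z_l=-z_j/2$ for each neighbour $l$ of $j$.

Each of these six vertices is adjacent to another one of them, so $z$ vanishes at all six. It then vanishes at their neighbours, and thus at every vertex other than $i$. □

### 4.2. A manifold of quartic forms

In this subsection, forms depend on $u\in\mathbb R^{12}$. Let $\mathcal P_4$ be the cone of globally non-negative quartic forms, and let $N_4$ be its dimension. For $\psi\in\mathcal P_4$, denote by $Z(\psi)$ its set of zeros on the unit sphere. All partial derivatives $\partial_i\psi$ belong to $I_3(Z(\psi))$.

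Call a subset $Z$ of the sphere *rich* if

(R1) $I_2(Z)=\{0\}$;

(R2) $\dim I_3(Z)\le12$;

(R3) the quartic forms whose gradient vanishes on $Z$ form a space of dimension at most one.

Supersets of rich sets are rich. A finite rich set stays rich when its points are moved slightly, because each condition bounds the nullity of a matrix depending continuously on the points. Finally,
$$Z'\subseteq Z,\quad I_4(Z')=I_4(Z),\quad Z\text{ rich}\quad\Longrightarrow\quad Z'\text{ rich}.\tag{6}$$
Indeed, multiplication by powers of the variables shows that $I_j(Z')=I_j(Z)$ for all $j\le4$, and richness depends only on $I_2$ and $I_3$.

**Proposition 4.3.** *Let $X$ be as in Proposition 4.2, let $u^{\circ2}:=(u_1^2,\dots,u_{12}^2)^\top$, and put $\psi^*(u):=(u^{\circ2})^\top Xu^{\circ2}$. Then $Z(\psi^*)$ is finite and rich, and the partial derivatives of $\psi^*$ are linearly independent.*

**Proof.** Finiteness is clear, as is the independence of the forms $\partial_i\psi^*=4u_i(Xu^{\circ2})_i$.

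Say that a form has *type* $S\subseteq[12]$ if, in each of its monomials, exactly the variables indexed by $S$ have odd exponents. The set $Z(\psi^*)$ is invariant under sign changes of the coordinates. Hence the spaces in (R1)–(R3) are spanned by forms having a type.

Such a quadratic form is a multiple of $u_iu_j$ with $i\ne j$, or equals $\ell(u^{\circ2})$ with $\ell$ linear. The first possibility is excluded by (i). In the second, (ii) makes $\ell$ a multiple of every row of the nonsingular matrix $X$, so $\ell=0$. This proves (R1).

Such a cubic form is a multiple of a product of three distinct variables, or equals $u_i\ell(u^{\circ2})$. By (i) and (ii), $I_3(Z(\psi^*))$ is spanned by the forms $\partial_i\psi^*$, which have types $\{i\}$. This proves (R2).

Let $\varphi$ be a quartic form of type $S$ with all partial derivatives in $I_3(Z(\psi^*))$. Then $\partial_l\varphi=0$ unless the symmetric difference of $S$ and $\{l\}$ is a singleton.

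- If $|S|=4$, this gives $\varphi=0$.
- If $|S|=2$, then $\varphi$ depends on two variables only. Each of its derivatives is a multiple of some $\partial_i\psi^*$, which involves all twelve variables. Again $\varphi=0$.
- If $S=\emptyset$, then $\varphi=(u^{\circ2})^\top X'u^{\circ2}$, where each row of the symmetric matrix $X'$ is a multiple of the corresponding row of $X$. Since $X$ has no zero entries, all the factors coincide.

This proves (R3). □

Next we move to a nearby form that lies on a manifold with the largest tangent space allowed by (2). This step is in the spirit of the generic partial smoothness results of [4].

**Proposition 4.4.** *There exist a Nash manifold $\Psi\subset\mathcal P_4$ containing no SOS, a form $\psi_0\in\Psi$, and Nash maps $\psi\mapsto z_j(\psi)\in Z(\psi)$, $j\in[l]$, on $\Psi$ with the following properties. The set $Z_0:=\{z_j(\psi_0):j\in[l]\}$ is rich, the forms $\partial_i\psi_0$ are a basis of $I_3(Z_0)$, and the tangent space of $\Psi$ at $\psi_0$ is $I_4(Z_0)$.*

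**Proof.** The finitely many functionals $\delta_z$, $z\in Z(\psi^*)$, span a space $\Lambda$. Choose $\mu^*$ in their conic hull, outside all proper subspaces of $\Lambda$ spanned by some of them.

We claim that $Z(\psi)$ is rich for all $(\psi,\mu)\in\mathbb C(\mathcal P_4)$ close to $(\psi^*,\mu^*)$. Suppose that a sequence of counterexamples $(\psi_\nu,\mu_\nu)$ converges to this pair. By Carathéodory's theorem,
$$\mu_\nu=\sum_{j=1}^{N_4}\lambda_{\nu j}\delta_{z_{\nu j}},\qquad \lambda_{\nu j}\ge0,\quad z_{\nu j}\in Z(\psi_\nu).$$
Evaluation on $\|u\|^4$ bounds the weights. Passing to a subsequence, we obtain $\mu^*=\sum_j\lambda_j\delta_{\bar z_j}$ with $\bar z_j=\lim z_{\nu j}\in Z(\psi^*)$. By the choice of $\mu^*$, the functionals $\delta_{\bar z_j}$ span $\Lambda$. By (6), the set $\{\bar z_j\}$ is rich. Then so are $\{z_{\nu j}\}$ and $Z(\psi_\nu)$ for large $\nu$, a contradiction.

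Let $\mathcal V$ be a semialgebraic open neighbourhood of $(\psi^*,\mu^*)$ in $\mathbb C(\mathcal P_4)$ on which $Z(\psi)$ is rich and the derivatives $\partial_i\psi$ are independent. By (1), applied to $\mathcal P_4$, we have $\dim\mathcal V=N_4$.

Split the projection of $\mathcal V$ to $\mathcal P_4$ into finitely many Nash manifolds. We can arrange that on each of them the rank $l$ of $\{\delta_z:z\in Z(\psi)\}$ is constant and is attained by Nash selections $z_1(\psi),\dots,z_l(\psi)$. The fibres of $\mathcal V$ over such a manifold have dimension at most $l$. Hence one of these manifolds, say $\Psi$, has dimension at least $N_4-l$.

Take any $\psi_0\in\Psi$. By (2), the tangent space at $\psi_0$ lies in $I_4(Z_0)$, which has dimension $N_4-l$. So the two spaces coincide. The set $Z_0$ is rich by (6), and (R2) gives the assertion on $I_3(Z_0)$. Finally, if some $\psi\in\Psi$ were an SOS, a non-zero quadratic form would vanish on $Z(\psi)$, contrary to (R1). □

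### 4.3. A manifold of forms with a moving bad point

We now substitute polynomial maps into the forms of $\Psi$. In the simplest case, $d=4$ and $p=13$, this produces the translates $\psi(y-\bar y)$. The description of $I_3(Z_0)$ ensures that these substitutions account for all forms vanishing on the zero set.

**Proposition 4.5.** *Let Assumption 4.1 hold. There exist an integer $k<N$, a Nash manifold $\Sigma\subset\mathcal P\setminus\{0\}$ of dimension $N-k$, a form $f^0\in\Sigma$, and Nash maps $\zeta_1,\dots,\zeta_k:\Sigma\to C$ with the following properties.*

*(C1) Each $f\in\Sigma$ vanishes at the points $\zeta_j(f)$, and the functionals $\delta_{\zeta_j(f)}$, $j\in[k]$, are linearly independent.*

*(C2) Every form in $\mathcal P$ vanishing at all points $\zeta_j(f^0)$ is a multiple of $f^0$.*

*(C3) Each $f\in\Sigma$ has a bad point in $B$ at which its lowest Taylor term has degree four.*

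*(C4) For every representable approximation $K$, the semialgebraic set $\Sigma_K:=\Sigma\cap\mathbb R_{>0}\overline K$ has dimension less than $N-k$.*

**Proof.** Write $y=(\xi,\eta)\in\mathbb R^{12}\times\mathbb R^{p-13}$. Let $\mathcal G$ be the space of polynomial maps $\mathbb R^{p-1}\to\mathbb R^{12}$ of degree at most $e$. Homogenizing their components to degree $e$, define
$$\Phi:\Psi\times\mathcal G\to\mathcal P,\qquad \Phi(\psi,g):=w\cdot(\psi\circ g).$$
Let $\omega$ be a monic univariate polynomial of degree $e$ with $e$ distinct roots in $(-1,1)$. Put
$$g^0(y):=(\omega(\xi_1),\dots,\omega(\xi_{12})),\qquad f^0:=\Phi(\psi_0,g^0).$$
Choose $s_0>0$ so that $\omega-s$ has $e$ simple roots in $(-1,1)$ whenever $|s|<s_0$. Consider the following set of zeros of $f^0$:
$$Y:=\{t\in C:w(t)=0\}\ \cup\ \{(1,y):\ y\in B,\ g^0(y)=sz,\ |s|<s_0,\ z\in Z_0\}.$$

*Step 1: the space $I_d(Y)$.* Let $h\in I_d(Y)$. By Assumption 4.1, $h=w\tilde h$ with $\deg\tilde h\le4e$. The products
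$$\xi^\beta\eta^\gamma(g^0)^\alpha,\qquad 0\le\beta_i<e,\quad |\beta|+|\gamma|+e|\alpha|\le4e,$$
form a basis of the polynomials of degree at most $4e$, because their highest terms run through all monomials of such degrees exactly once. Expanding in this basis, write
$$\tilde h=\sum_{\beta,\gamma}\xi^\beta\eta^\gamma\,\varphi_{\beta\gamma}(g^0).$$

For fixed $s$ and $z$, the set $\{y\in B:g^0(y)=sz\}$ is the product of a grid, with $e$ points in each coordinate $\xi_i$, and an open box in $\eta$. The monomials $\xi^\beta\eta^\gamma$ with $\beta_i<e$ are linearly independent on this set. Hence $\varphi_{\beta\gamma}(sz)=0$ for all $|s|<s_0$ and $z\in Z_0$. Thus every homogeneous component of $\varphi_{\beta\gamma}$ vanishes on $Z_0$.

By (R1), the components of degree at most two are zero. Cubic components occur only for $|\beta|+|\gamma|\le e$, and they are combinations of the $\partial_i\psi_0$. A quartic component occurs only for $\beta=0$, $\gamma=0$. Consequently,
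$$\tilde h=\varphi(g^0)+\sum_{i=1}^{12}h_i\cdot(\partial_i\psi_0)(g^0),\qquad \varphi\in I_4(Z_0),\quad \deg h_i\le e,\tag{7}$$
where each $h_i$ is a combination of the above monomials $\xi^\beta\eta^\gamma$. By Proposition 4.4, $\varphi$ is tangent to $\Psi$ at $\psi_0$. Thus (7) gives
$$I_d(Y)\subseteq\operatorname{im}\,\mathrm d\Phi(\psi_0,g^0).\tag{8}$$

*Step 2: the manifold and (C1).* Put $k:=N-\dim I_d(Y)$. Since $0\ne f^0\in I_d(Y)$, we have $k<N$. Select $k$ points of $Y$ with independent evaluation functionals.

Each selected point extends to a Nash function of $(\psi,g)$, defined near $(\psi_0,g^0)$, whose value is a zero of $\Phi(\psi,g)$ in $C$. A point with $w=0$ is kept fixed. For any other point, keep $s$ and $\eta$ fixed and solve $g(\xi,\eta)=sz_j(\psi)$ for $\xi$ by the implicit function theorem.

The $k$ functionals remain independent near $(\psi_0,g^0)$. There, (2) gives $\operatorname{rank}\mathrm d\Phi\le N-k$, while (8) and lower semicontinuity of the rank give the opposite inequality. By the constant rank theorem, $\Phi$ maps a small open neighbourhood $\mathcal N$ of $(\psi_0,g^0)$ onto a Nash manifold $\Sigma$ of dimension $N-k$, and has a Nash section taking $f^0$ to $(\psi_0,g^0)$. Composing the $k$ zeros with this section gives maps $\zeta_j$ satisfying (C1).

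*Step 3: (C2).* Let $h\in\mathcal P$ vanish at all $\zeta_j(f^0)$. Then $h\in I_d(Y)$, and the polynomial (7) is non-negative on $B$. Let $(\bar\xi,\eta)\in B$ be a zero of $g^0$. With $\eta$ fixed, $u=g^0$ is a local coordinate system near $\bar\xi$, in which
$$\tilde h=\sum_i h_i(\bar\xi,\eta)\,\partial_i\psi_0(u)+O(\|u\|^4).$$
Non-negativity forces the cubic term to vanish, so $h_i(\bar\xi,\eta)=0$ for all $i$. The independence of the monomials on the grid with $s=0$ gives $h_i=0$.

Hence $\varphi$ is non-negative near the origin, and thus everywhere. Its gradient therefore vanishes on $Z_0$. By (R3), $\varphi$ is a multiple of $\psi_0$, and $h$ is a multiple of $f^0$.

*Step 4: (C3) and (C4).* We may take $\mathcal N$ so small that, for each $(\psi,g)\in\mathcal N$, the map $g$ has a zero $\bar y\in B$ with surjective derivative $g'(\bar y)$. The lowest Taylor term of $\Phi(\psi,g)$ at $\bar y$ is
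$$w(\bar y)\,\psi\big(g'(\bar y)(y-\bar y)\big).$$
Since $\psi$ is not an SOS, neither is this term. This proves (C3).

Suppose that $\dim\Sigma_K=N-k$. Then $\Sigma_K$ has interior in $\Sigma$, so its preimage in $\mathcal N$ has an interior point $(\psi,g)$. For all small $b\in\mathbb R^{p-1}$, the form $\Phi(\psi,g(\cdot-b))$ belongs to $\Sigma_K$ and has the bad point $\bar y+b$. Positive scaling does not change bad points. So the bad points of elements of $\overline K$ fill an open subset of $B$, contrary to Proposition 3.1. □

## 5. Perturbed problems

We can now prove the main result.

**Theorem 5.1.** *Let Assumption 4.1 hold, and let $k<N$ be as in Proposition 4.5. For every $n$ with $k\le n\le N-1$, there is a non-empty open set $\Omega\subset\mathbb H^{n+1}\times\mathbb R^n$ with the following properties.*

*(a) For all data in $\Omega$, problems $(\mathbf P)$ and $(\mathbf D)$ are strictly feasible and have unique optimal solutions $x^*$ and $\mu^*$. These depend analytically on the data, and $\mu^*$ is strictly complementary to $f_{x^*}$.*

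*(b) For every representable approximation $K$, the data in $\Omega$ for which $K$ is exact form a thin set. For any fixed $a_1,\dots,a_n$, the corresponding set of pairs $(a_0,c)$ is also thin.*

*(c) If $n=N-1$, then for every representable approximation $K$ and any fixed $a_0,\dots,a_n$, the corresponding set of objective vectors $c$ is thin.*

*In particular, given any countable family of representable approximations, for almost all data in $\Omega$ no member of the family is exact.*

**Proof.** *Step 1: the complementary pairs near $f^0$.* For $f\in\Sigma$, let $T_f$ be the tangent space of $\Sigma$. By (2), (C1) and a comparison of dimensions, $T_f$ is the common kernel of the functionals $\delta_{\zeta_j(f)}$. In particular, $f\in T_f$. Again by (2),
$$\mathcal M\cap f^\perp\subseteq T_f^\perp=\operatorname{span}\{\delta_{\zeta_j(f)}:j\in[k]\}.\tag{9}$$
Consider the semialgebraic set
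$$\mathcal W:=\Big\{\Big(f,\ \sum_{j=1}^k\lambda_j\delta_{\zeta_j(f)}\Big):\ f\in\Sigma,\ \lambda_j>0\Big\}\subset\mathbb C(\mathcal P).$$
By (9), $\mu$ is strictly complementary to $f$ for every $(f,\mu)\in\mathcal W$.

The set $\mathcal W$ is the image of the $N$-dimensional manifold $\Sigma\times\mathbb R^k_{>0}$ under a continuous injective map. By (1) and invariance of domain, $\mathcal W$ is open in $\mathbb C(\mathcal P)$. It contains $(f^0,\mu^0)$, where $\mu^0:=\sum_j\delta_{\zeta_j(f^0)}$.

*Step 2: the unperturbed data.* Since $k\le n\le N-1$ and $0\ne f^0\in T_{f^0}$, there is a subspace $L\subset\mathbb H$ with
$$\dim L=n,\qquad L+T_{f^0}=\mathbb H,\qquad f^0\notin L.$$
Let $a_1,\dots,a_n$ be a basis of $L$, and put $a_0:=f^0$, $c_m:=\langle\mu^0,a_m\rangle$. Then $(x,\mu)=(0,\mu^0)$ is a feasible pair with zero gap.

This is the only optimal pair. An optimal $f_x$ is annihilated by $\mu^0$, so it is a multiple of $f^0$ by (C2). As $f^0\notin L$, we get $x=0$. By (9), an optimal $\mu$ satisfies $\mu-\mu^0\in L^\perp\cap T_{f^0}^\perp=\{0\}$.

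Both problems are strictly feasible. If $f^0+L$ missed $\operatorname{int}\mathcal P$, separation would give a non-zero $\mu\in\mathcal M$ annihilating $L$ and $f^0$, contrary to (9). If $\mu^0+L^\perp$ missed $\operatorname{int}\mathcal M$, there would be a non-zero $h\in\mathcal P\cap L$ annihilated by $\mu^0$, contrary to (C2).

*Step 3: perturbation of the data.* For nearby data, the forms $a_0,\dots,a_n$ remain linearly independent, and there are strictly feasible solutions $\hat x$, $\hat\mu$ depending continuously on the data. Hence optimal solutions exist and have zero gap. Any feasible pair satisfies $\langle\mu-\hat\mu,f_x-f_{\hat x}\rangle=0$, that is,
$$\langle\hat\mu,f_x\rangle+\langle\mu,f_{\hat x}\rangle=\langle\hat\mu,f_{\hat x}\rangle+\langle\mu,f_x\rangle.\tag{10}$$
Since $\hat\mu$ and $f_{\hat x}$ are interior points, feasible pairs with bounded gap are bounded, locally uniformly in the data.

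By the uniqueness in Step 2, all optimal pairs tend to $(0,\mu^0)$ as the data tend to the unperturbed data. Thus there is an open ball $\Omega_0$ of data on which every optimal pair satisfies
$$(f_x,\mu)\in\mathcal W.\tag{11}$$
We also take $\Omega_0$ so small that the $k\times n$ matrix $\big(a_m(\zeta_j(f_x))\big)$ has rank $k$ for every optimal $x$, as it does for the unperturbed data.

*Step 4: proof of (a).* By (11), the set $\Gamma$ of triples consisting of data in $\Omega_0$, an optimal $x$ and an optimal $\mu$ is semialgebraic. A point of $\Gamma$ is determined by $a_1,\dots,a_n$, $x$ and $(f,\mu)\in\mathcal W$ through
$$a_0=f-\sum_m x_ma_m,\qquad c_m=\langle\mu,a_m\rangle.\tag{12}$$
Hence $\dim\Gamma\le nN+n+N=\dim\Omega_0$. Outside a thin set of data, the set of optimal pairs is therefore finite. Being convex and non-empty, it is a single point. This point is a semialgebraic function of the data, so it is analytic on a dense open subset $\Omega$ of $\Omega_0$. Strict complementarity follows from (11).

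*Step 5: proof of (b).* Suppose that $K$ is exact for some data in $\Omega$. By (10), a minimizing sequence for $\operatorname{val}(K)$ is bounded, so it converges to $x^*$. Consequently $f_{x^*}\in\overline K$, and $(f_{x^*},\mu^*)$ belongs to
$$\mathcal W_K:=\{(f,\mu)\in\mathcal W:f\in\Sigma_K\}.$$
By (C4), $\dim\mathcal W_K\le N-1$. For fixed $a_1,\dots,a_n$, formula (12) places $(a_0,c)$ in a semialgebraic image of $\mathcal W_K\times\mathbb R^n$. This image has dimension less than $N+n$. Letting $a_1,\dots,a_n$ vary adds $nN$ to both sides of this inequality. This proves (b).

*Step 6: proof of (c).* Let $n=N-1$ and fix $a_0,\dots,a_n$. The forms $f_x$ fill an affine hyperplane $H$ not containing the origin. Put $\mathcal S:=\{(f,\mu)\in\mathcal W_K:f\in H\}$.

The map $(f,\mu,s)\mapsto(sf,\mu)$ is injective on $\mathcal S\times\mathbb R_{>0}$. Since $\mathcal W$ is open in $\mathbb C(\mathcal P)$, it sends a neighbourhood of $\mathcal S\times\{1\}$ into $\mathcal W_K$. Therefore $\dim\mathcal S\le N-2<n$. By (12), the vectors $c$ in question lie in a linear image of $\mathcal S$. □

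By (b), the hierarchy may be adapted to $a_1,\dots,a_n$. By (c), when $n=N-1$ it may be adapted to all the constraint data. Some independence from the data is necessary, since the ray through $f_{x^*}$ is an exact approximation.

The theorem also covers relaxations of $(\mathbf D)$. If a convex cone $\mathcal M'\supseteq\mathcal M$ has a semidefinite representation, so does its dual cone $K\subseteq\mathcal P$ (see [17]). Since $(\mathbf D)$ is strictly feasible, replacing $\mathcal M$ by $\mathcal M'$ gives the value $\operatorname{val}(K)$.

### 5.1. Particular cases

Let $p\ge13$. Assumption 4.1, and hence Theorem 5.1, holds in each of the following cases.

**Case 1.** The cone $C$ is pointed and polyhedral, and $d\ge4$. Take for $w$ the product of $d-4\lfloor d/4\rfloor$ linear forms defining distinct facets. This covers copositive tensors of every order $d\ge4$, and polynomials of degree at most $d$ on any polytope of dimension at least twelve.

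**Case 2.** The cone $C=\{(t_0,y):t_0\ge\|y\|\}$ is the second-order cone, and $d\ge4$ is even. Take $w=1$ or $w=t_0^2-\|y\|^2$. This covers polynomials on a ball.

**Case 3.** The cone $C$ is any closed cone with non-empty interior, and $d$ is a positive multiple of four. Take $w=1$. For $C=\mathbb R^p$, this covers globally non-negative forms.

## 6. Example

For the moment-SOS hierarchy, the conclusion can be made quantitative, with no exceptional data in $\Omega$. Let
$$S=\{y\in\mathbb R^{p-1}:\gamma_1(y)\ge0,\dots,\gamma_J(y)\ge0\}$$
be compact with non-empty interior, where the $\gamma_j$ are non-zero polynomials. Let $C$ consist of the non-negative multiples of the points of $\{1\}\times S$. With $\gamma_0:=1$, put
$$K_r:=\Big\{f\in\mathbb H:\ f=\sum_{j=0}^J\gamma_j\sigma_j,\ \ \sigma_j\text{ an SOS of degree at most }2r\Big\}.$$
The list of the $\gamma_j$ may include products of constraints, so both Putinar's and Schmüdgen's certificates are covered. After an affine change of $y$, we may assume that $w$ and all $\gamma_j$ are positive on $B$.

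The use of inequalities from approximation theory to bound degrees of certificates from below goes back to Stengle [19]; see also [1].

**Proposition 6.1.** *In this setting, let Assumption 4.1 hold, and let $\Omega$ be the set constructed in Theorem 5.1 for $n=k$. For each problem with data in $\Omega$, there is $\kappa>0$ such that*
$$\operatorname{val}(K_r)-c^\top x^*\ge\kappa\,r^{-4}\qquad\forall r\ge1.$$

**Proof.** Put $f^*:=f_{x^*}$. By (11), every feasible $x$ satisfies
$$c^\top(x-x^*)=\sum_{j=1}^k\lambda_j\,(f_x-f^*)(\zeta_j(f^*)),$$
where the $\lambda_j$ are fixed positive numbers and all summands are non-negative. The matrix $\big(a_m(\zeta_j(f^*))\big)$ is nonsingular. Hence $\|f_x-f^*\|\le\mathrm{const}\cdot c^\top(x-x^*)$.

If the assertion fails, there is therefore a sequence of pairs $(r,f)$ with $f\in K_r$ and $r^4\|f-f^*\|\to0$. Since the sets $K_r$ increase, we may assume that $r$ is odd and tends to infinity. All bounds below are uniform along this sequence.

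By (C3), after a translation and a scaling, the $\gamma_j$ are positive on the closed unit ball and
$$f^*(y)=F(y)+O(\|y\|^5),$$
where $F$ is a quartic form that is not an SOS. Write $f=\sum_j\gamma_j\|P_j\|^2$ with vector polynomials $P_j$ of degree at most $r$. On the unit ball, $\|P_j(y)\|=O(\|y\|^2+r^{-2})$.

Let $T_r$ be the Chebyshev polynomial, and put $\chi(s):=(T_r(s)/(rs))^2$. As $r$ is odd, $\chi$ is a polynomial with $\chi(0)=1$ and $0\le\chi(s)\le\min\{1,(rs)^{-2}\}$ on $[-1,1]$. So, for all unit vectors $v$, the polynomials $\chi(s)$ and $r^2\chi(s)P_j(sv)$ are uniformly bounded on $[-1,1]$ and have degree at most $3r$. By Bernstein's inequality, their derivatives of order $i\le3$ are $O(r^i)$ on $[-\frac12,\frac12]$. In particular, $\chi(s)\ge\frac12$ for $|s|\le\delta/r$, with a fixed $\delta>0$.

Put $\widetilde P_j(u):=r^2P_j(u/r)$. Dividing by $\chi$, we see that the derivatives of $\widetilde P_j$ of order at most three along lines through the origin are bounded for $\|u\|\le\delta$. Hence its second-order Taylor polynomial $R_j$ at the origin has bounded coefficients, and $\|\widetilde P_j(u)-R_j(u)\|=O(\|u\|^3)$ on this ball.

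Along a subsequence, $\sum_j\gamma_j(0)\|R_j\|^2$ converges to an SOS $\sigma$ of degree at most four. Passing to the limit in
$$r^4f(u/r)=\sum_j\gamma_j(u/r)\|\widetilde P_j(u)\|^2$$
and using the triangle inequality, we obtain $\sqrt{F(u)}=\sqrt{\sigma(u)}+O(\|u\|^3)$. Thus $\sigma-F=O(\|u\|^5)$. Both polynomials have degree at most four, so $F=\sigma$ is an SOS, a contradiction. □

## 7. Conclusion

Under the assumptions of [9], a parametric copositive problem is solved locally by one semidefinite problem, even when its active indices form a continuum. We have shown that, under Assumption 4.1, the corresponding statement for higher degrees fails on a whole open set of problems. These problems have unique, strictly complementary solutions that depend analytically on the data. Nevertheless, each fixed semidefinite or copositive inner approximation is exact only on a thin subset. In these cases, generic finite convergence does not pass from polynomial minimization to the generalized moment problem, whichever hierarchy of such approximations is chosen.

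We do not claim that the bound $p\ge13$ or the number $k$ of decision variables is the least possible. Degrees $d\le3$, and globally non-negative forms of degree $d\equiv2\pmod4$, are not covered by our construction.
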